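# Greedy Policies under Monotone Distortions of the Reward: A Phase Transition at Four Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with imperfectly observed Gaussian contexts, the Greedy least-squares policy has poly-logarithmic regret. The optimal arm does not change if rewards are recorded on another monotone scale, such as a click or a rating. On non-adaptive Gaussian data, least squares also keeps finding the right direction at the parametric rate. We ask whether Greedy shares this invariance, and show that it does not. After a short initial phase it learns the optimal policy with high probability, but its errors can reinforce themselves. The regret is of order $\log T$, $(\log T)^{2+o(1)}$, or $T^{1-2\alpha}$, according as an explicit number $\alpha$ is above, equal to, or below $1/2$. When an intercept is fitted, the infimum of $\alpha$ over all scales is the variance of the maximum of $N$ standard normal variables, where $N$ is the number of arms. Hence the regret is logarithmic on every scale if and only if $N\le3$, and the worst-case exponent tends to one as $N$ grows. The polynomial lower bound holds almost surely, and it also holds for LinUCB and Thompson sampling.

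## 1 Introduction

A decision maker often sees the features of its options only through a noisy sensor. Park and Faradonbeh [1] model this with $N$ arms whose hidden contexts $x_i(t)\sim\mathcal N(0,\Sigma_x)$ produce observations and rewards
$$
y_i(t)=Ax_i(t)+\zeta_i(t)\in\mathbb R^{d_y},\qquad r_i(t)=x_i(t)^\top\mu_*+\psi_i(t). \tag{1}
$$
Here $\zeta_i(t)\sim\mathcal N(0,\Sigma_y)$ and $\psi_i(t)\sim\mathcal N(0,\gamma_r^2)$, and all contexts and noises are independent. They give a poly-logarithmic regret bound for the Greedy policy, which regresses past rewards on past observations and picks the arm with the highest prediction.

The optimal policy in (1) depends only on how rewards are ordered. It is the same if the agent is told whether the reward exceeded a threshold, or is given a rounded rating, or reads the reward from a different zero. Least squares appears to be equally indifferent. With independent Gaussian regressors, it estimates the direction of the parameter at rate $t^{-1/2}$ under an unknown monotone link [2, 3]. This suggests a question: *does the efficiency of Greedy depend on the scale on which rewards are recorded?*

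Existing guarantees for Greedy, including those in [4, 5] and the general result of Kim and Oh [6], assume a correctly specified regression. Misspecification can cause linear regret [7], although some badly misspecified instances remain learnable [8]. Guo and Xu [9] give an example in which LinUCB fails to converge because of self-reinforcing fixed points. For unknown monotone links, Kang et al. [10] design an algorithm with regret $\tilde O(\sqrt T)$. Closest in spirit is the work of Arya and Ong [11], whose purpose-built greedy rule has logarithmic regret after an initial phase, by local stability of its dynamics. To our knowledge, the regret of ordinary least-squares policies under a monotone link has not been determined, although such policies are routinely run on clicks [12].

We determine its growth for each scale, and then find the worst case over scales. The phenomenon differs from the known failures under misspecification. The regression has the optimal policy as a stable equilibrium, and the selected observations remain diverse, yet convergence can be polynomially slow. Optimism and posterior sampling do not remove the effect.

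The proof treats the sufficient statistics as a reinforced process. A transition at $1/2$ is classical for such processes. It appears in urns [13], the elephant random walk [14], stochastic approximation [15], and least-squares learning in economics [16]. Our trapping argument follows the lock-in idea of [17], and the decomposition of the selected observation comes from [1]. The contributions here are the reinforcement created by selecting a maximum, its extremal value over all scales, and the resulting regret laws.

Section 2 states the problem and Section 3 the policies. Section 4 contains the results, Section 5 evaluates the exponents, and Section 6 lists open questions. The lemmas are proved in Section 7.

We write $|\cdot|$ for the Euclidean norm, $I(\cdot)$ for an indicator, and $\phi,\Phi$ for the standard normal density and distribution function. The constant $C$ may change from line to line. It may depend on the instance, the scale and the initial values, but not on time or on the length $n$ of the initial phase. In almost sure statements, constants in $O(\cdot)$ may be random.

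## 2 Problem Formulation

Assume that $N\ge2$, $d_y\ge2$, and $\Sigma_x,\Sigma_y\succ0$. Put
$$
S_y=A\Sigma_xA^\top+\Sigma_y,\qquad \eta_*=S_y^{-1}A\Sigma_x\mu_*,\qquad s=(\eta_*^\top S_y\eta_*)^{1/2},
$$
and assume $s>0$. Gaussian conditioning gives
$$
r_i(t)=y_i(t)^\top\eta_*+\gamma Z_i(t),
$$
where the $Z_i(t)$ are independent standard normal variables, independent of the observations. The number $\gamma$ is called $\gamma_{ry}$ in [1]. It is positive because the contexts are observed imperfectly.

A *scale* is a nondecreasing, nonconstant function $h:\mathbb R\to\mathbb R$ with $|h(r)|\le C(1+|r|)$. After choosing the arm $a(t)$, the agent sees only
$$
\tilde r(t)=h\big(r_{a(t)}(t)\big).
$$
Examples are the click $h(r)=I(r>c)$ and the shift $h(r)=r+b$. For a standard normal $Z$, let
$$
g(z)=\mathbb E\,h(sz+\gamma Z),\qquad\text{so that}\qquad g'(z)=\frac s\gamma\,\mathbb E[Z\,h(sz+\gamma Z)]>0 .
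$$
The function $g$ is smooth, and it and its derivatives grow at most linearly.

Given the observations, the recorded reward of arm $i$ has mean $g(y_i(t)^\top\eta_*/s)$. So the optimal arm is $a^*(t)=\arg\max_i y_i(t)^\top\eta_*$ on every scale. We keep the performance measure of [1]:
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\big(y_{a^*(t)}(t)-y_{a(t)}(t)\big)^\top\eta_* .
$$

Throughout, $M$ is the maximum of $N$ independent standard normal variables, independent of $Z$, and
$$
m_N=\mathbb EM,\qquad k_N=\mathbb EM^2,\qquad v_N=k_N-m_N^2 .
$$

## 3 Reinforcement Learning Policy

The regressor is $\bar y=(1,y)$ if an intercept is fitted, and $\bar y=y$ otherwise. The part of a coefficient vector that multiplies $y$ is called its *slope*.

> **Algorithm 1: Greedy on a recorded scale.** Fix $B(1)\succ0$, a vector $\hat\theta(1)$, and an integer $n\ge0$. For $t=1,2,\dots$:
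>
> 1. If $t\le n$, choose $a(t)$ uniformly at random. Otherwise, choose $a(t)=\arg\max_i\bar y_i(t)^\top\hat\theta(t)$.
> 2. Observe $\tilde r(t)$.
> 3. With $\bar y=\bar y_{a(t)}(t)$, set $B(t+1)=B(t)+\bar y\bar y^\top$ and $\hat\theta(t+1)=B(t+1)^{-1}\big(B(t)\hat\theta(t)+\bar y\,\tilde r(t)\big)$.

If the slope is zero, the arms are ranked by a fixed nonzero vector. With $n=0$, no intercept, and $h(r)=r$, this is the algorithm of [1].

We also consider the two standard exploring versions, with an intercept. *LinUCB* [12] maximizes
$$
\bar y_i^\top\hat\theta(t)+\rho_t\big(\bar y_i^\top B(t)^{-1}\bar y_i\big)^{1/2}.
$$
*Thompson sampling* [18] acts greedily on a draw from $\mathcal N(\hat\theta(t),\rho_t^2B(t)^{-1})$. In both, $\rho_t\ge0$ is deterministic and is $O(t^\varepsilon)$ for every $\varepsilon>0$. This covers all poly-logarithmic choices.

Three numbers describe the regression under optimal play. Let $b_*+\beta M$ be the least-squares approximation of $g(M)$, with $b_*=0$ if no intercept is fitted. Thus
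$$
\beta=\frac{\mathrm{Cov}(M,g(M))}{v_N}>0\quad\text{with an intercept},\qquad \beta=\frac{\mathbb E[Mg(M)]}{k_N}\quad\text{without}.
$$
For $\beta>0$, define
$$
\alpha=\frac{\mathbb E\,g'(M)}{\beta}>0,\qquad \sigma^2=\mathbb E\big(h(sM+\gamma Z)-b_*-\beta M\big)^2>0. \tag{2}
$$
So $\alpha$ is the average true slope divided by the fitted slope. If $M$ were standard normal, Stein's identity would give $\alpha=1$ on every scale. Selecting the best arm breaks this identity.

## 4 Theoretical Performance Guarantees

Let $\mathcal E=\{\mathrm{Regret}(T)/T\to0\}$ be the event that the policy learns.

**Theorem 1.** *Run Algorithm 1, with or without an intercept, and suppose $\beta>0$.*

*(a) For every $n\ge0$, we have $\mathbb P(\mathcal E)>0$ and $\mathbb P(\mathcal E)\ge1-Ce^{-n/C}$. Almost surely outside $\mathcal E$, $\liminf_T\mathrm{Regret}(T)/T>0$.*

*(b) Almost surely on $\mathcal E$,*
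$$
\mathrm{Regret}(T)=
\begin{cases}
(1+o(1))\,\dfrac{s\,m_N(d_y-1)\sigma^2}{2\beta^2(2\alpha-1)}\,\log T,&\alpha>1/2,\\[2ex]
(\log T)^{2+o(1)},&\alpha=1/2,\\[1ex]
(\Lambda+o(1))\,T^{1-2\alpha},&\alpha<1/2,
\end{cases}
$$
*where $\Lambda$ is a random variable with $0<\Lambda<\infty$.*

The next theorem is our main result. It gives the worst case over scales.

**Theorem 2.** *Fit an intercept, and fix any instance of (1) as in Section 2. Then $\alpha>v_N$ for every scale, and $\alpha\to v_N$ for the clicks $h(r)=I(r>c)$ as $c\to\infty$. Consequently, Algorithm 1 has the following properties.*

*(a) Let $N\le3$. On every scale, $\mathrm{Regret}(T)=O(\log T)$ with probability at least $1-\delta$, provided that $n\ge C\log(C/\delta)$.*

*(b) Let $N\ge4$. Then $1-2v_N>0$. For each $0<p<1-2v_N$ and all large $c$, click feedback gives*
$$
\mathrm{Regret}(T)/T^p\to\infty\quad\text{almost surely},
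$$
*for every $n$ and all initial values. Conversely, on every scale, $\mathrm{Regret}(T)=o(T^{1-2v_N})$ almost surely on $\mathcal E$.*

*The exponent $1-2v_N$ increases to $1$ as $N\to\infty$.*

**Theorem 3.** *Suppose $\alpha<1/2$. For LinUCB and for Thompson sampling, almost surely either $\liminf_T\mathrm{Regret}(T)/T>0$, or $\mathrm{Regret}(T)/T^{1-2\alpha}$ has a finite positive limit. In particular, the lower bound of Theorem 2(b) holds for both policies.*

Without an intercept, moving the zero of the scale is already enough to cause the transition.

**Corollary 1.** *Run Algorithm 1 without an intercept on $h(r)=r+b$, and let $\omega=b\,m_N/(s\,k_N)$. Almost surely on $\mathcal E$, the regret is of order $\log T$ if $|\omega|<1$, is $(\log T)^{2+o(1)}$ if $\omega=1$, and is of order $T^{(\omega-1)/(\omega+1)}$ if $\omega>1$. If $\omega<-1$, the regret is almost surely linear.*

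Such a shift arises in (1) when the hidden contexts have a mean $\bar x$ with $A\bar x=0$. Then $b=\bar x^\top\mu_*$, while the law of the observations is unchanged.

The mechanism behind these results is as follows. Ranking the arms in a slightly wrong direction selects observations that lean in that direction. A regression on those observations returns the same error, multiplied by $1-\alpha$. Since all past data are kept, an early error decays only like $t^{-\alpha}$. For $\alpha<1/2$, this is slower than the statistical rate.

The worst-case exponent depends on neither the sensor nor the dimension. For a fixed scale, however, a worse sensor can remove the effect. Multiplying $\Sigma_y$ by a growing constant sends $s\to0$ with $s^2+\gamma^2$ fixed. Then $g'/s$ tends to a positive constant, dominated by $C(1+|z|)$, so $\alpha\to1$ when an intercept is fitted. The regret on $\mathcal E$ against the correspondingly weaker optimal policy becomes logarithmic again.

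### Proof of Theorems 1 and 3

All three policies are equivariant under invertible linear maps of $y$. We may therefore assume that $S_y$ is the identity and $\eta_*=se$, with $|e|=1$. Let $\mathscr F_t$ be the history through round $t$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\,|\mathscr F_{t-1}]$. Put
$$
\delta_t=\mathbb E_{t-1}\Delta_t,\qquad R_T=\sum_{t\le T}\delta_t .
$$

The state of the algorithm is a pair $X=(G,q)$ of a symmetric matrix and a vector. With $\bar y=\bar y_{a(t)}(t)$, define
$$
X_t=\frac1t\big(B(t+1),\,B(t+1)\hat\theta(t+1)\big),\qquad \xi_t=\big(\bar y\bar y^\top,\,\bar y\,\tilde r(t)\big).
$$
Then $tX_t=X^{\rm in}+\sum_{j\le t}\xi_j$, where $X^{\rm in}=(B(1),B(1)\hat\theta(1))$.

Let $U(X)$ be the slope of $G^{-1}q$, normalized to unit length, with the fixed convention above when that slope is zero. For a unit vector $u$, let $\Gamma(u)$ be the mean of $\xi_t$ when the chosen arm maximizes $u^\top y_i(t)$. Set
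$$
H=\Gamma\circ U,\qquad X_*=\Gamma(e),\qquad \nu_t=\xi_t-\mathbb E_{t-1}\xi_t .
$$
The error $D_t=X_t-X_*$ splits as
$$
D_t=V_t+\bar\nu_t,\qquad V_t=\frac1t\sum_{j\le t}(\mathbb E_{j-1}\xi_j-X_*),\qquad \bar\nu_t=\frac1t\Big(X^{\rm in}+\sum_{j\le t}\nu_j\Big). \tag{3}
$$

The first lemma identifies the reinforcement.

**Lemma 1.** *The map $\Gamma$ is smooth, $U$ is smooth near $X_*$, and $U(X_*)=e$. Let $J$ be the derivative of $U$ at $X_*$, and $L$ the derivative of $\Gamma$ at $e$. Then*
$$
JL=(1-\alpha)\,\mathrm{Id}\quad\text{on }e^\perp .
$$
*Under optimal play, $\mathbb E|J\nu_t|^2=K:=(d_y-1)\sigma^2/\beta^2$. Ranking the arms by a unit vector $u$ has expected regret $\frac12sm_N|u-e|^2$ in one round.*

The second lemma holds for every policy and does not require $\beta>0$.

**Lemma 2.**

*(i) Almost surely, $\bar\nu_t=O(t^{-\kappa})$ for every $\kappa<1/2$. For $\varepsilon>0$ and $n\geq1$,*
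$$
\mathbb P\Big(\sup_{t\ge n}|\bar\nu_t|>\varepsilon\Big)\le C_\varepsilon e^{-n/C_\varepsilon}.
$$

*(ii) Almost surely, $\mathrm{Regret}(T)=R_T+o(R_T+\log T)$.*

*(iii) The first two conditional moments of $\xi_t$ differ from their values under optimal play by at most $C\delta_t^{1/4}$. Hence $|V_T|\le C(R_T/T)^{1/4}$.*

To first order, the error in the estimated direction is $w_t=JD_t$. Put $\tau_t=0$ for Greedy and $\tau_t=\rho_t/\sqrt{t-1}$ for the other two policies.

**Lemma 3.** *There is a neighborhood of $X_*$ such that the following hold, with deterministic constants, whenever $t>n$ is large and $X_{t-1}$ lies in it:*
$$
\mathbb E_{t-1}\xi_t-X_*=Lw_{t-1}+O(|D_{t-1}|^2+\tau_t), \tag{4}
$$
$$
w_t=\Big(1-\frac\alpha t\Big)w_{t-1}+\frac{J\nu_t+\pi_t}{t},\qquad \pi_t=O(|D_{t-1}|^2+\tau_t^2), \tag{5}
$$
$$
\delta_t=\tfrac12sm_N|w_{t-1}|^2+O(|D_{t-1}|^3+\tau_t|D_{t-1}|+\tau_t^2). \tag{6}
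$$

The next two lemmas describe when the state converges.

**Lemma 4.** *Almost surely, exactly one of the following holds:*

- *$\liminf_TR_T/T>0$;*
- *$D_t=O(t^{-\kappa})$ for every $\kappa<\min(\alpha,1/2)$.*

*Up to null sets, the second alternative equals both $\mathcal E$ and $\{X_t\to X_*\}$.*

**Lemma 5.** *For Algorithm 1, $\mathbb P(\mathcal E)>0$ and $\mathbb P(\mathcal E)\ge1-Ce^{-n/C}$.*

Finally, one identity for $Q_T=\sum_{t<T}|w_t|^2$ serves in all three regimes.

**Lemma 6.** *Almost surely on the event $\{D_t=O(t^{-2/5})\}$, for every $\varepsilon>0$,*
$$
T(Q_{T+1}-Q_T)=(1-2\alpha)Q_T+(K+o(1))\log T+O\big(1+Q_T^{1/2+\varepsilon}\big). \tag{7}
$$

Lemmas 2(ii), 4 and 5 prove Theorem 1(a). For all three policies, Lemmas 2(ii) and 4 give linear regret outside $\mathcal E$. From now on we work on $\mathcal E$. By Lemma 2(ii), it suffices to find the growth of $R_T$.

*Case $\alpha>1/2$, for Greedy.* Lemma 4 gives $D_t=O(t^{-2/5})$. So (6) yields $R_T=\frac12sm_NQ_T+O(1)$, and (7) becomes
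$$
Q_{T+1}=\Big(1-\frac{2\alpha-1+o(1)}T\Big)Q_T+(K+o(1))\frac{\log T}T .
$$
For constants $a,K'>0$, every solution of $f_{T+1}=(1-a/T)f_T+K'(\log T)/T$ satisfies $f_T\sim(K'/a)\log T$. Comparison from above and below gives $Q_T\sim K\log T/(2\alpha-1)$, as required.

*Case $\alpha=1/2$, for Greedy.* Again $R_T=\frac12sm_NQ_T+O(1)$. Divide (7) by $T$ and sum. Since $Q_T$ is nondecreasing,
$$
Q_T=O\big(\log T\,(\log T+Q_T^{1/2+\varepsilon})\big),
$$
so $Q_T\le(\log T)^{2+o(1)}$.

Suppose that $Q_T\le(\log T)^{2-\varepsilon'}$ for some $\varepsilon'>0$ and arbitrarily large $T$. Apply (7) with $(2-\varepsilon')(1/2+\varepsilon)<1$. For such $T$, it gives $Q_{t+1}-Q_t\ge K\log T/(4t)$ whenever $\sqrt T\le t<T$. Summing gives $Q_T\ge(K/9)\log^2T$, a contradiction.

*Case $\alpha<1/2$, for all three policies.* By (5),
$$
t^\alpha w_t-(t-1)^\alpha w_{t-1}=t^{\alpha-1}\big(J\nu_t+\pi_t+O(|w_{t-1}|/t)\big).
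$$
Fix $\kappa_1\in(\alpha,1/2)$. By Lemma 2(i) and summation by parts, the series $\sum_jj^{\alpha-1}J\nu_j$ converges, and its tail after $t$ is $O(t^{\alpha-\kappa_1})$. Therefore, whenever $D_t=O(t^{-\kappa})$ with $\alpha/2<\kappa<1/2$, the limit $w_\infty=\lim t^\alpha w_t$ exists and
$$
w_t=t^{-\alpha}w_\infty+O(t^{-\kappa_1}+t^{-2\kappa}). \tag{8}
$$
Lemma 4 allows any $\kappa<\alpha$. Taking $\kappa$ close to $\alpha$ makes the error term in (6) equal to $o(t^{-2\alpha})$. Hence
$$
\frac{R_T}{T^{1-2\alpha}}\to\Lambda=\frac{sm_N|w_\infty|^2}{2(1-2\alpha)} .
$$

It remains to exclude $w_\infty=0$. On that event, substitute (8) into (4), and the result into (3). This improves the bound $D_t=O(t^{-\kappa})$ to $D_t=O(t^{-\min(2\kappa,\kappa_1)})$. Finitely many repetitions give $D_t=O(t^{-\kappa_1})$.

Since $\kappa_1$ can be arbitrarily close to $1/2$, we get $Q_T=O(T^\varepsilon)$ for every $\varepsilon>0$, and Lemma 6 applies. But (7) then gives, for large $T$,
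$$
T(Q_{T+1}-Q_T)\ge(\tfrac12-\alpha)Q_T+\tfrac K2\log T .
$$
As $K>0$, this forces $\liminf_T Q_T/T^{1/2-\alpha}>0$, a contradiction. So $\Lambda>0$ almost surely on $\mathcal E$. ∎

### Proof of Theorem 2

We need one fact about normal maxima.

**Lemma 7.** *The sequence $v_N$ decreases strictly to $0$, and $v_3>1/2>v_4$.*

Let $\lambda=\phi/\Phi$, which is positive and strictly decreasing. The density $N\phi\Phi^{N-1}$ of $M$ has logarithmic derivative $-z+(N-1)\lambda(z)$. Integration by parts gives
$$
\mathbb E\,g'(M)=\mathbb E\big[(M-(N-1)\lambda(M))\,g(M)\big],\qquad (N-1)\,\mathbb E\lambda(M)=m_N .
$$
By (2), it follows that
$$
\frac{\alpha}{v_N}=1+(N-1)\,\frac{\mathrm{Cov}(-\lambda(M),g(M))}{\mathrm{Cov}(M,g(M))}. \tag{9}
$$
Both covariances are between strictly increasing functions of $M$, so both are positive. Thus $\alpha>v_N$.

For a click, $g(z)=\Phi((sz-c)/\gamma)$. Let $\mathbb E_c$ denote expectation under the law of $M$ reweighted by $g(M)/\mathbb Eg(M)$. Then (9) reads
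$$
\frac\alpha{v_N}=1+\frac{m_N-(N-1)\mathbb E_c\lambda(M)}{\mathbb E_cM-m_N}\le1+\frac{m_N}{\mathbb E_cM-m_N}.
$$
For each fixed $z$, as $c\to\infty$,
$$
\mathbb E_c\big[(1+|M|)\,I(M\le z)\big]\le\frac{g(z)}{g(z+1)}\cdot\frac{1+\mathbb E|M|}{\mathbb P(M>z+1)}\to0 .
$$
Hence $\mathbb E_cM\to\infty$ and $\alpha\to v_N$.

The remaining claims follow from Theorem 1 and Lemma 7. The lower bound in (b) holds on the whole sample space, up to a null set, because the regret is linear outside $\mathcal E$. ∎

### Proof of Corollary 1

Here $g(z)=sz+b$ and $\beta=s(1+\omega)$. For $\omega>-1$, apply Theorem 1 with $\alpha=1/(1+\omega)$.

For $\omega<-1$, the slope at $X_*$ is still $\beta e$, by the computation in Section 7.1. So $U$ is continuous at $X_*$ and $U(X_*)=-e$. Suppose $R_T/T\to0$ along a subsequence. By Lemma 2, along that subsequence $X_t\to X_*$ uniformly over $T/2\le t\le T$. Then $\delta_{t+1}\to2sm_N$ uniformly over those rounds, contradicting $R_T/T\to0$. ∎

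## 5 Numerical Illustrations

The table evaluates our formulas using the standard moments of normal maxima; see [19]. It reports no simulations. The second row is the worst-case exponent with an intercept. The third is the critical value of $|b|/s$ without one.

| $N$ | 2 | 3 | 4 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| $v_N$ | 0.682 | 0.559 | 0.492 | 0.448 | 0.344 | 0.276 | 0.216 | 0.184 |
| $\max(0,1-2v_N)$ | 0 | 0 | 0.02 | 0.10 | 0.31 | 0.45 | 0.57 | 0.63 |
| $k_N/m_N$ | 1.77 | 1.51 | 1.51 | 1.55 | 1.76 | 2.02 | 2.34 | 2.58 |

The exponent is small at four arms, but it is substantial for the values $N=10,20,50$ simulated in [1]. With fifty arms and sufficiently rare clicks, the regrets of Greedy, LinUCB and Thompson sampling all grow faster than $\sqrt T$.

## 6 Conclusion

The optimal policy in (1) is invariant under monotone changes of the reward scale, but the efficiency of least-squares policies is not. One ratio, $\alpha$, determines the growth of the regret. With an intercept, its infimum over scales is $v_N$, which crosses $1/2$ between three and four arms.

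Our lower bounds hold with probability one and need no initial phase. The matching upper bounds hold on $\mathcal E$, and we have not determined whether $\mathbb P(\mathcal E)=1$ in general. Finite-time bounds with explicit constants, and the boundary case $\omega=-1$ of Corollary 1, also remain open.

## 7 Appendices

We use two standard facts about martingales.

- **(F1) Bernstein's inequality.** If the increments are uniformly conditionally sub-exponential, their average over $t$ steps exceeds $\varepsilon$ in norm with probability at most $C\exp(-t\min(\varepsilon,\varepsilon^2)/C)$.
- **(F2) Strong law.** A square-integrable martingale $Y_T$ with predictable quadratic variation $\langle Y\rangle_T$ satisfies $Y_T=O(1+\langle Y\rangle_T^{1/2+\varepsilon})$ almost surely, for every $\varepsilon>0$.

### 7.1 Proof of Lemma 1

As in [1, Lemma 2], the arm maximizing $u^\top y_i$ has observation $y=Mu+W$, where $W\sim\mathcal N(0,\mathrm{Id}-uu^\top)$ is independent of $M$. Its expected regret is therefore
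$$
sm_N(1-u^\top e)=\tfrac12sm_N|u-e|^2 .
$$
The density of $y$ relative to the standard normal law is $N\Phi(u^\top y)^{N-1}$. Differentiating under the integral shows that $\Gamma$ is smooth.

Let $P$ be the projection onto $e^\perp$, applied to the slope coordinates. For $u=e$, the vector $Py$ is standard normal on $e^\perp$ and independent of $(e^\top y,\tilde r)$. Write $X_*=(G_*,q_*)$. Then $G_*$ is block diagonal and acts as the identity on $e^\perp$. Moreover, $\theta_*=G_*^{-1}q_*$ has intercept $b_*$ and slope $\beta e$.

For $\beta>0$, it follows that $U$ is smooth near $X_*$, that $U(X_*)=e$, and that
$$
J(G,q)=\beta^{-1}P(q-G\theta_*).
$$
In particular,
$$
JX_*=0,\qquad J\xi=\beta^{-1}(\tilde r-b_*-\beta e^\top y)\,Py. \tag{10}
$$
Independence at $u=e$ now gives the value of $K$.

Put $f(z)=g(z)-b_*-\beta z$. Gaussian integration by parts in $W$ gives
$$
\mathbb E[y f(e^\top y)]=u\,\mathbb E[Mf(e^\top y)]+\big(e-(u^\top e)u\big)\,\mathbb Ef'(e^\top y).
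$$
Applying $P$, we get
$$
\beta J\Gamma(u)=\Big(\mathbb E[Mf(e^\top y)]-(u^\top e)\,\mathbb Ef'(e^\top y)\Big)Pu .
$$
At $u=e$, the normal equations give $\mathbb E[Mf(M)]=0$. The factor in parentheses then equals $\beta-\mathbb Eg'(M)=\beta(1-\alpha)$. Since $Pe=0$, differentiating at $e$ yields $JL=(1-\alpha)\mathrm{Id}$. ∎

### 7.2 Proof of Lemma 2

(i) We have
$$
|\xi_t|\le C\Big(1+\max_i|y_i(t)|^2+\max_iZ_i(t)^2\Big).
$$
The right side is sub-exponential and independent of $\mathscr F_{t-1}$. Apply (F1), followed by the Borel–Cantelli lemma for the first claim and a union bound for the second.

(ii) We have $0\le\Delta_t\le2s\max_i|e^\top y_i(t)|$, and this bound is sub-Gaussian. Truncating at a large multiple of $\sqrt{\log t}$ gives
$$
\mathbb E_{t-1}\Delta_t^2\le C\big(\delta_t\sqrt{\log t}+t^{-2}\big).
$$
So the martingale $\mathrm{Regret}(T)-R_T$ has predictable quadratic variation at most $C(1+R_T\sqrt{\log T})$. By (F2) with $\varepsilon=0.1$, it is $O((R_T+\log T)^{0.9})$.

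(iii) The gap between the two largest of $N$ standard normal variables has density
$$
\int N(N-1)\,\phi(z+\cdot)\,\phi(z)\,\Phi(z)^{N-2}\,dz\le N\phi(0),
$$
as noted in the proof of [1, Lemma 6]. A wrong choice implies that either this gap is at most $\varepsilon$, or $\Delta_t>s\varepsilon$. Hence
$$
\mathbb P(a(t)\ne a^*(t)\mid\mathscr F_{t-1})\le C\inf_{\varepsilon>0}(\varepsilon+\delta_t/\varepsilon)\le C\delta_t^{1/2}.
$$
Outside this event, $\xi_t$ equals the statistic of the optimal arm. Both statistics have bounded conditional fourth moments, so Cauchy–Schwarz proves the first claim. The bound on $V_T$ follows from Jensen's inequality. ∎

### 7.3 Proof of Lemma 3

Write $X=X_{t-1}=(G,q)$, $D=X-X_*$ and $\tau=\tau_t$. Let $p=\mathbb E_{t-1}\xi_t-H(X)$. We show that
$$
p=O(\tau),\qquad Jp=O(\tau|D|+\tau^2),\qquad \delta_t=\tfrac12sm_N|U(X)-e|^2+O(\tau|D|+\tau^2). \tag{11}
$$
This suffices. Indeed, Taylor's theorem gives
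$$
H(X)=X_*+LJD+O(|D|^2),\qquad U(X)=e+JD+O(|D|^2).
$$
Together with $X_t=X_{t-1}+(\xi_t-X_{t-1})/t$ and Lemma 1, these turn (11) into (4)–(6).

*Greedy.* Here $p=0$, and (11) follows from Lemma 1.

*Thompson sampling.* This policy is Greedy at the state $(G,q+\tau G^{1/2}Z')$, where $Z'$ is an independent standard normal vector. The functions $H$ and $|U-e|^2$ are bounded everywhere and smooth near $X_*$. For $X$ near $X_*$, their first-order Taylor remainders at $X$ are therefore at most $C\tau^2|Z'|^2$, for every value of $Z'$. The linear terms have mean zero, so all errors in (11) are $O(\tau^2)$.

*LinUCB.* Let $\hat H(X,\tau)$ be the mean of $\xi$ when the arm maximizes
$$
\bar y^\top G^{-1}q+\tau(\bar y^\top G^{-1}\bar y)^{1/2},
$$
where $\tau$ may have either sign. We first show that $\hat H$ is smooth near $(X_*,0)$.

Let $\eta$ be the slope of $G^{-1}q$, let $u=\eta/|\eta|$, and define
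$$
\Psi(y)=y+\tau|\eta|^{-1}(\bar y^\top G^{-1}\bar y)^{1/2}u .
$$
The policy maximizes $u^\top\Psi(y_i)$. Since the first coordinate of $\bar y$ is $1$, the map $\Psi$ is smooth in $(y,X,\tau)$, with derivatives of polynomial growth in $y$. For small $|\tau|$, its Jacobian in $y$ is uniformly within $1/2$ of the identity. So $\Psi$ is a bi-Lipschitz diffeomorphism.

Choose a rotation $O_X$, smooth in $X$, with $O_Xe=u$, and substitute $y_i'=O_X^\top\Psi(y_i)$. The selection regions become $\{e^\top y_i'=\max_je^\top y_j'\}$, which do not depend on $(X,\tau)$. Each derivative of the new integrand in $(X,\tau)$ is bounded, locally uniformly, by a polynomial times $\exp(-\sum_i|y_i'|^2/C)$. Hence $\hat H$ is smooth. As $\hat H(X,0)=H(X)$, we get $p=O(\tau)$.

At $X=X_*$, the index is invariant under the reflection $y\mapsto y-2Py$, while $J\xi$ changes sign by (10). Thus $J\hat H(X_*,\tau)=0$. The smooth function $J\hat H(X,\tau)-JH(X)$ therefore vanishes both when $\tau=0$ and when $X=X_*$. It follows that $Jp=O(\tau|D|)$.

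Finally, the conditional regret $s(m_N-e^\top\mathbb Ey_{a(t)})$ is an affine function of $\hat H$, so it is smooth in $(X,\tau)$. It is nonnegative and vanishes at $(X_*,0)$, so its gradient vanishes there. Its derivative in $\tau$ is thus $O(|D|+|\tau|)$, which gives the last part of (11). ∎

### 7.4 Proof of Lemma 4

By Lemma 1, the eigenvalues of $LJ-\mathrm{Id}$ lie in $\{-\alpha,-1\}$. Fix $0<\kappa<\kappa'<\kappa''<\min(\alpha,1/2)$. By Lyapunov's theorem, there is an inner product, with norm $\|\cdot\|$, such that
$$
\langle V,(LJ-\mathrm{Id})V\rangle\le-\kappa''\|V\|^2\quad\text{for all }V .
$$
Near $X_*$, equations (3) and (4) give
$$
V_t=V_{t-1}+\frac1t\Big((LJ-\mathrm{Id})V_{t-1}+O\big(|V_{t-1}|^2+|\bar\nu_{t-1}|+\tau_t\big)\Big).
$$
So there are deterministic $r_0>0$ and $t_0$, independent of $n$, such that
$$
\|V_t\|\le\Big(1-\frac{\kappa'}t\Big)\|V_{t-1}\|+\frac Ct\big(|\bar\nu_{t-1}|+\tau_t\big) \tag{12}
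$$
whenever $t>\max(n,t_0)$, $\|V_{t-1}\|\le r_0$ and $|\bar\nu_{t-1}|\le r_0$.

Choose $\varepsilon_0\in(0,r_0]$ and enlarge $t_0$ so that $C(\varepsilon_0+\tau_t)\le\kappa'r_0$ for $t>t_0$. Suppose that, for some $t_1\ge\max(n,t_0)$,
$$
\|V_{t_1}\|\le r_0\qquad\text{and}\qquad\sup_{t\ge t_1}|\bar\nu_t|\le\varepsilon_0. \tag{13}
$$
By induction, $\|V_t\|\le r_0$ and (12) hold at all later times. Since $|\bar\nu_{t-1}|+\tau_t=O(t^{-\kappa})$ and $\kappa<\kappa'$, iterating (12) gives $V_t=O(t^{-\kappa})$. Hence $D_t=O(t^{-\kappa})$.

If $\liminf R_T/T=0$, then Lemma 2(i) and (iii) show that (13) holds for some $t_1$. This applies to every admissible $\kappa$, so the second alternative holds and $X_t\to X_*$.

Conversely, $X_t\to X_*$ implies $\delta_t\to0$ by (6), and therefore $R_T/T\to0$. By Lemma 2(ii), the last event equals $\mathcal E$ up to a null set. ∎

### 7.5 Proof of Lemma 5

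Let $X^\circ$ be the mean of $\xi_t$ for a uniformly random arm, and let $\mathcal S$ be the segment from $X^\circ$ to $X_*$. Each point of $\mathcal S$ is the mean of $\xi$ under a mixture of random and optimal play. Under such a mixture, $Py$ is standard normal on $e^\perp$ and independent of $(e^\top y,\tilde r)$. So the fitted slope is a multiple of $e$.

This multiple is positive. With an intercept, the reason is that $g$ is strictly increasing. Without one, the reason is that $\mathbb E[Zg(Z)]=\mathbb Eg'(Z)>0$ and $\beta>0$. Hence $H=X_*$ on $\mathcal S$, and $H$ is smooth near $\mathcal S$. Since $H$ is also bounded, there is an $\ell$ such that
$$
|H(X)-X_*|\le\ell\,\mathrm{dist}(X,\mathcal S)\quad\text{for all states }X .
$$

Take $n\ge t_0$, and suppose that $\sup_{t\ge n}|\bar\nu_t|\le\varepsilon$. For $t\ge n$, let
$$
E_t=\Big|V_t-\frac nt(X^\circ-X_*)\Big|.
$$
Then $E_n=0$ and $\mathrm{dist}(X_t,\mathcal S)\le E_t+\varepsilon$. For $t>n$, we have $V_t=(1-1/t)V_{t-1}+(H(X_{t-1})-X_*)/t$. Therefore
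$$
E_t\le E_{t-1}+\frac\ell t(E_{t-1}+\varepsilon),\qquad\text{and so}\qquad E_t\le\varepsilon\,(t/n)^\ell .
$$
Choose an integer $j\geq1$ with $\|X^\circ-X_*\|/j\le r_0/2$. For a sufficiently small $\varepsilon\le\varepsilon_0$, independent of $n$, condition (13) holds at $t_1=jn$. Lemma 2(i) then gives $\mathbb P(\mathcal E)\ge1-Ce^{-n/C}$. Enlarging $C$ covers $n<t_0$.

For positivity, fix $n$ and choose $n'>n$ for which this bound is positive. Under either length of the initial phase, the data $(y_{a(t)}(t),r_{a(t)}(t))_{t\le n'}$ have an everywhere positive density. Given these data, the two processes continue according to the same law. So $\{X_t\to X_*\}$ has positive probability under both. ∎

### 7.6 Proof of Lemma 6

Squaring (5) gives, for large $t$,
$$
t|w_t|^2-(t-1)|w_{t-1}|^2=\Big(1-2\alpha+\frac{\alpha^2}t\Big)|w_{t-1}|^2+2\Big(1-\frac\alpha t\Big)w_{t-1}^\top(J\nu_t+\pi_t)+\frac{|J\nu_t+\pi_t|^2}t .
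$$
We sum this up to $T$. The left side gives $T|w_T|^2+O(1)$, and $T|w_T|^2=T(Q_{T+1}-Q_T)$.

On the event in question, $w_t=O(t^{-2/5})$ and $\pi_t=O(t^{-4/5})$. Hence the series with terms $|w_{t-1}|^2/t$, $|w_{t-1}||\pi_t|$ and $|\pi_t|^2/t$ converge. So does the series with terms $|J\nu_t||\pi_t|/t$, because $\sum_tt^{-9/5}|J\nu_t|$ has finite mean.

The martingale $\sum_{2\le t\le T}2(1-\alpha/t)w_{t-1}^\top J\nu_t$ has predictable quadratic variation at most $CQ_T$. By (F2), it is $O(1+Q_T^{1/2+\varepsilon})$.

Finally, the martingale $\sum_t(|J\nu_t|^2-\mathbb E_{t-1}|J\nu_t|^2)/t$ is bounded in $L^2$, so it converges. Since $\delta_t\to0$, Lemmas 1 and 2(iii) give $\mathbb E_{t-1}|J\nu_t|^2\to K$. Therefore
$$
\sum_{t\le T}\frac{|J\nu_t|^2}t=(K+o(1))\log T,
$$
which proves (7). ∎

### 7.7 Proof of Lemma 7

For $\lambda=\phi/\Phi$, direct calculation gives
$$
-(\log\lambda)'(z)=z+\lambda(z)=\mathbb E[z-Z\mid Z<z]>0,\qquad (z+\lambda(z))'=\mathrm{Var}(Z\mid Z<z)>0 .
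$$
So $\lambda(z+a)/\lambda(z)$ is strictly decreasing in $z$ for each $a>0$. Hence the function
$$
\chi(z)=\frac{-\log\Phi(z)}{\lambda(z)}=\int_0^\infty\frac{\lambda(z+a)}{\lambda(z)}\,da
$$
is strictly decreasing. Also, $\chi(z)\le1/(z+\lambda(z))\to0$ as $z\to\infty$.

The quantile function $F_N(p)=\Phi^{-1}(p^{1/N})$ of $M$ increases to infinity with $N$, and
$$
F_N'(p)=\frac{\chi(F_N(p))}{p\log(1/p)} .
$$
Thus $F_N'(p)$ decreases strictly to $0$ as $N$ grows. By dominated convergence, so does
$$
v_N=\frac12\int_0^1\!\!\int_0^1\big(F_N(p)-F_N(p')\big)^2\,dp\,dp' .
$$
The classical closed forms for the first two moments of normal maxima [19] give
$$
v_3=1+\frac{\sqrt3}{2\pi}-\frac9{4\pi}=0.559\ldots,\qquad v_4=1+\frac{\sqrt3}\pi-\frac{36}{\pi^3}\big(\arctan\sqrt2\big)^2=0.491\ldots
$$
This completes the proof. ∎
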